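# HARD THRESHOLDING AT AND BEYOND THE DONOHO–TANNER TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments have long suggested that iterative hard thresholding needs about as many Gaussian measurements as $\ell_1$-minimization, but its guarantees have remained well short of the Donoho–Tanner transition. We close this gap for a damped iteration with a long step. When it keeps $K$ entries, the iteration recovers any fixed $K$-sparse signal from $(2+\gamma)K\ln(N/K)$ measurements, for every $\gamma>0$ and large $N/K$. The recovery is stable and has a dimension-free linear rate. When it keeps fewer entries, the iteration strictly crosses the Donoho–Tanner curve at every sparsity ratio, whatever the signal amplitudes. In contrast, undamped Lipschitz iterative hard thresholding can stay on a wrong support forever with $3K\ln(N/K)$ measurements.

## 1. INTRODUCTION

Compressive sensing asks for a $K$-sparse vector $x^*\in\mathbb R^N$ given

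$$u=\Phi x^*+n,\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ and $n$ is noise. For Gaussian $\Phi$ and $n=0$, the performance of $\ell_1$-minimization is known exactly [2, 3]. With $K/N\to\varepsilon$, it succeeds or fails according to whether $\lim M/N$ is above or below

$$\delta_{\rm DT}(\varepsilon)=\min_{a\ge0}\left\{\varepsilon(1+a^2)+(1-\varepsilon)\,\mathbb E(|g|-a)_+^2\right\},\qquad g\sim\mathcal N(0,1).\tag{2}$$

As $\varepsilon\to0$, this becomes the law $M\sim2K\ln(N/K)$.

Iterative hard thresholding [4] is a cheap alternative. Among the algebraic pursuits of Cevher [1], the basic one is LIHT:

$$x_{i+1}=\mathcal M_K\!\left(x_i+L^{-1}\Phi^T(u-\Phi x_i)\right).\tag{3}$$

Here $\mathcal M_K$ keeps $K$ entries of largest magnitude, and $\|\Phi z\|^2\le L\|z\|^2$ for $2K$-sparse $z$. The simulations in [1] place LIHT and its momentum version FLIHT near the curve (2), and the remaining gap is attributed there to a lack of iterations. Can a hard-thresholding pursuit provably reach this curve?

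We answer this question for *damped iterative hard thresholding* (DIHT):

$$x_{i+1}=\mathcal M_k\!\left(y_i+\eta\,\Phi^T(u-\Phi y_i)\right),\qquad y_{i+1}=(1-\lambda)y_i+\lambda x_{i+1}.\tag{4}$$

The step $\eta$ is large, and the averaging weight $\lambda$ is small. We prove three statements.

- With $k=K$, DIHT attains the law $2K\ln(N/K)$ with linear convergence (Theorem 2).
- With a suitable $k<K$, it succeeds strictly below $\delta_{\rm DT}(\varepsilon)$ for every $\varepsilon\in(0,1)$ and every signal (Theorem 3).
- LIHT does not attain the law $2K\ln(N/K)$, however long it runs (Theorem 4).

**Earlier work.** Transitions of hard thresholding were measured in [1, 5]. The curves proved by restricted isometries [6] and by counting fixed points [7] fall well short of (2). The analysis of nonconvex projections in [8] requires 32 times the squared Gaussian width. Orthogonal matching pursuit has a guarantee at $2K\ln(N-K)$ measurements [9], which matches the $\ell_1$ law only when $K=N^{o(1)}$.

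Two methods are known to cross (2) for Gaussian matrices. Two-step reweighted $\ell_1$-minimization does so for amplitude distributions with enough mass near zero [10], which excludes signals of constant modulus. Message passing with firm or minimax shrinkage gains a small margin over all amplitude distributions [11]. That result is the closest to Theorem 3. It rests on an Onsager correction and on state evolution, with noise independent of $\Phi$. Our results instead control every stationary point of an explicit objective, so they cover arbitrary starting points and adversarial noise. To our knowledge, they are the first guarantees at the Donoho–Tanner level for an iteration built only from gradient steps, $\mathcal M_k$ and averaging.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $f(x)=\|u-\Phi x\|^2$. We fix a set $S$ of size $K$ containing the support of $x^*$, and write $z_T$ for the restriction of $z$ to $T$. A Gaussian $\Phi$ has independent $\mathcal N(0,1/M)$ entries.

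**Organization.** Section 2 introduces the objective behind (4), and Section 3 gives a deterministic convergence theorem. Section 4 states the phase transition results, and Section 5 concludes. The proofs are in the appendix.

## 2. THE VARIANCE OBJECTIVE: PROPERTIES AND INEQUALITIES

**Properties.** The iterate $y_i$ is an average of $k$-sparse vectors. We measure the distance of such an average from sparsity by

$$V_k(m)=\min\left\{\mathbb E\|X-m\|^2:\ X\text{ is a random $k$-sparse vector with }\mathbb EX=m\right\}.$$

This function is known in other forms. It is the squared $k$-support norm [12] minus $\|m\|^2$, and it is the quadratic envelope of the sparsity constraint studied in [13]. Up to an offset, it is also a minimax concave penalty [14] whose threshold adapts to $m$.

**Lemma 1.** *Let $1\le k\le K$.*

*(1) The function $V_k(m)+\|m\|^2$ equals $\max_w\{2\langle w,m\rangle-\|\mathcal M_k(w)\|^2\}$ and is convex. We call $s$ a **slope** at $m$ if $2(m+s)$ is a subgradient of this function at $m$.*

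*(2) For each slope $s$ at $m$ there are $\tau\ge0$ and $p\in[0,1]^N$ with $\sum_jp_j=k$ such that*

$$|s_j|\le\tau(1-p_j),\qquad s_jm_j=\tau(1-p_j)|m_j|,\qquad |m_j|\ge\tau p_j,\tag{5}$$

*with equality in the last relation whenever $p_j<1$.*

*(3) $V_k(x^*)\le(K/k-1)\|x^*\|^2$.*

A point $m$ is stationary for $V_k$ on $\{m:\Phi m=\Phi x^*\}$ if some slope at $m$ lies in the row space of $\Phi$. The next property is a quantitative way of saying that there is no stationary point other than $x^*$.

**Definition.** $\Phi$ has *stable stationarity* ${\rm SS}(k,c)$ at $x^*$, where $0<c\le1$, if

$$\|\Phi(m-x^*)\|+\|\Phi^Tv-s\|\ge c\,\|m-x^*\|\tag{6}$$

for all $m\in\mathbb R^N$, all slopes $s$ at $m$, and all $v\in\mathbb R^M$.

Stationary points of such penalties have been studied under restricted isometry or restricted convexity assumptions [13, 15]. Our main task is to prove (6) with the number of measurements given by (2).

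**Inequalities.** Put

$$F=V_k+\eta f,\qquad \Delta=\|n\|^2+V_k(x^*)/\eta,\qquad A=52/c^2.$$

For $y\in\mathbb R^N$, let $\bar y$ minimize the strongly convex function $F(m)+2\|m-y\|^2$. As in [16], we use $\|y-\bar y\|$ to measure stationarity.

**Lemma 2.** *If ${\rm SS}(k,c)$ holds and $\eta\ge8/c^2$, then every $y$ satisfies*

$$\|y-x^*\|^2\le A\left(\|y-\bar y\|^2+\Delta\right).\tag{7}$$

## 3. THE DAMPED PURSUIT

An iteration of (4) costs one thresholding and one multiplication by each of $\Phi$ and $\Phi^T$. The averaging is the classical device of Mann [17]. Our analysis treats (4) as a Frank–Wolfe method [18] over distributions on sparse vectors.

**Theorem 1.** *Suppose that ${\rm SS}(k,c)$ holds, and that $\|\Phi z\|^2\le L\|z\|^2$ for all $2k$-sparse $z$, with $L\ge1$. Let $\eta\ge8/c^2$ and $0<\lambda\le(24AL^2\eta^3)^{-1}$. Then, for every $y_0$ and every $n$,*

$$\|y_i-x^*\|^2\le A\left(1-\frac{\lambda}{6A}\right)^iF(y_0)+5A^2\Delta.\tag{8}$$

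For $k=K$ we have $\Delta=\|n\|^2$. For $k<K$ there is also a bias, which vanishes as $\eta$ grows. If a sparse output is wanted, $\mathcal M_K(y_i)$ has at most twice the error of $y_i$.

## 4. PHASE TRANSITIONS

In this section $\Phi$ is Gaussian. As in (2), the signal is arbitrary but fixed before $\Phi$ is drawn. The noise may depend on $\Phi$.

**Reaching the Donoho–Tanner law.**

**Theorem 2.** *For every $\gamma>0$ there are $\eta,\lambda,C,c>0$ and $\rho<1$, depending only on $\gamma$, with the following property. Let $K\ge1$, $N/K\ge C$ and*

$$M=\lceil(2+\gamma)K\ln(N/K)\rceil.$$

*For each $K$-sparse $x^*$, with probability at least $1-e^{-cM}$, DIHT with $k=K$ satisfies*

$$\|y_i-x^*\|\le C\rho^i\|y_0-x^*\|+C\|n\|$$

*for all $i$, all $K$-sparse $y_0$ and all $n$.*

The proof splits the false entries of a stationary point into a concentrated part and a diffuse part. The image of the diffuse part must be parallel to the dual vector $v$. This forces a distortion of $\Phi$ on a plane of sparse vectors, and the distortion is too unlikely to occur on any support.

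**Crossing the curve.**

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $\theta\in(0,\varepsilon)$ and $\delta_*<\delta_{\rm DT}(\varepsilon)$ such that the following holds for each $\delta\in(\delta_*,1)$, with constants $C,c>0$ depending only on $\varepsilon$ and $\delta$. Let $N\ge C$, $K=\lfloor\varepsilon N\rfloor$, $k=\lfloor\theta N\rfloor$ and $M=\lceil\delta N\rceil$.*

*For each $K$-sparse $x^*$, the property ${\rm SS}(k,c)$ holds with probability at least $1-e^{-cN}$. With the same probability, for all $n$ and all $\eta\ge C$, DIHT with $y_0=0$ and a suitable $\lambda$ of order $\eta^{-3}$ satisfies*

$$\|y_i-x^*\|\le C\left(\|n\|+\eta^{-1/2}\|x^*\|\right)\qquad\text{for all } i\ge C\eta^3\ln\eta .$$

Thus, for $\delta_*<\delta<\delta_{\rm DT}(\varepsilon)$ and $n=0$, DIHT reaches any relative accuracy in a number of iterations independent of $N$, while $\ell_1$-minimization fails. The gain is visible in (5). Near $x^*$, the slopes are those of a weighted $\ell_1$-norm that discounts the true support by a total weight $k$, whatever the amplitudes. The margin that our proof certifies is very small, and we have not optimized it.

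For $n=0$, linear convergence is also available here if convex subproblems are allowed. From a feasible $m_0$, let $m_{i+1}$ minimize $V_k(m)+2\|m-m_i\|^2$ subject to $\Phi m=u$. Put $d_i=\|m_{i+1}-m_i\|$ and $e_i=V_k(m_i)-V_k(x^*)$. Then (6) and optimality give

$$\|m_{i+1}-x^*\|\le 2d_i/c,\qquad e_{i+1}\le e_i-2d_i^2,\qquad e_{i+1}\le2\|m_i-x^*\|^2\le18d_i^2/c^2.$$

The first two relations give $d_i\to0$ and $e_i\downarrow0$. The third makes the decay geometric.

**LIHT falls short.**

**Theorem 4.** *Fix $K\ge15$, and let $M=\lceil3K\ln(N/K)\rceil$ and $n=0$. There is a signal with $K$ nonzero entries for which the following holds with probability tending to one as $N\to\infty$. For every valid constant $L\le100$, all iterates $x_1,x_2,\dots$ of (3) started at $x_0=0$ have the same support, and it contains only one true index.*

The smallest valid $L$ is at most 10 with high probability, so the statement covers it.

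## 5. CONCLUSIONS

A long step and averaging bring hard thresholding to the Donoho–Tanner law, and a lower thresholding level takes it across the whole curve. More iterations alone do not suffice for LIHT.

We have not determined the transition of FLIHT or the exact transition of DIHT at fixed $K/N$. The parameters in Theorem 2 come from a compactness argument and are not explicit.

## Appendix: Technical derivations

**Lemma 1.** The maximum in (1) is attained because $\|\mathcal M_k(\cdot)\|$ is a norm. Every $k$-sparse $X$ satisfies $2\langle w,X\rangle-\|\mathcal M_k(w)\|^2\le\|X\|^2$. Hence the maximum is at most $\mathbb E\|X\|^2$ whenever $\mathbb EX=m$.

We have $\|\mathcal M_k(w)\|^2=\max_{|T|=k}\|w_T\|^2$. So $w$ is a maximizer exactly when $m=\mathbb E\,w_T$ for a random set $T$ of $k$ largest entries of $w$. The choice $X=w_T$ then gives equality, which proves (1).

By conjugate duality, the maximizers are the vectors $w=m+s$ with $s$ a slope. Let $\tau$ be the $k$-th largest magnitude in $w$, and let $p_j=\Pr(j\in T)$. Then $m_j=p_jw_j$ and $s_j=(1-p_j)w_j$. Also $p_j=1$ if $|w_j|>\tau$, and $p_j=0$ if $|w_j|<\tau$. This gives (2).

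For (3), take $X=(K/k)x^*_T$, with $T$ a uniform $k$-subset of $S$. □

**Lemma 2.** Let $v=\eta(u-\Phi\bar y)$. Optimality of $\bar y$ gives a slope $s$ at $\bar y$ with $\Phi^Tv-s=2(\bar y-y)$. Comparison with $x^*$ gives $\eta f(\bar y)\le\eta\Delta+2\|y-x^*\|^2$, so

$$\|\Phi(\bar y-x^*)\|\le2\sqrt\Delta+\tfrac c2\|y-x^*\|.$$

By (6) and the triangle inequality, $\frac c2\|y-x^*\|\le3\|y-\bar y\|+2\sqrt\Delta$. Cauchy–Schwarz gives (7). □

**Theorem 1.** Let $X_0$ attain $V_k(y_0)$. Let $X_{i+1}$ equal $x_{i+1}$ with probability $\lambda$, and $X_i$ otherwise. Then $\mathbb EX_i=y_i$. Define

$$v_i=\mathbb E\|X_i-y_i\|^2,\qquad E_i=v_i+\eta f(y_i)\ge F(y_i),\qquad d=x_{i+1}-y_i.$$

Since $v_{i+1}=(1-\lambda)v_i+\lambda(1-\lambda)\|d\|^2$,

$$E_{i+1}\le E_i-\lambda G_i+\lambda^2\eta\|\Phi d\|^2,\qquad G_i:=v_i-\|d\|^2-\eta\langle\nabla f(y_i),d\rangle.\tag{9}$$

The point $x_{i+1}$ minimizes $\|x-y_i\|^2+\eta\langle\nabla f(y_i),x-y_i\rangle$ over $k$-sparse $x$. Average this comparison over a random vector attaining $V_k(m)$, and use the convexity of $f$. For every $m$ we obtain

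$$G_i\ge E_i-F(m)-\|m-y_i\|^2.\tag{10}$$

Taking $m=\bar y_i$ shows that $G_i\ge\|y_i-\bar y_i\|^2$.

Let $F^\circ=\inf F$, so that $F^\circ\le F(x^*)=\eta\Delta$. Since $2\|y-\bar y\|^2\le F(y)-F^\circ$, Lemma 2 gives

$$\|y-x^*\|^2\le A\left(\tfrac12(F(y)-F^\circ)+\Delta\right).\tag{11}$$

Hence $F$ has a minimizer $m^\circ$, and $\|m^\circ-x^*\|^2\le A\Delta$. Using $m^\circ$ in (10), and Lemma 2 for $y_i$, yields

$$E_i-F^\circ\le 3AG_i+4A\Delta.$$

Next, Jensen's inequality and $G_i\ge0$ give

$$\|\Phi d\|^2\le\mathbb E\|\Phi(x_{i+1}-X_i)\|^2\le L(\|d\|^2+v_i)\le2Lv_i+2L\eta\sqrt{f(y_i)}\,\|\Phi d\|.$$

Thus $\|\Phi d\|^2\le4L^2\eta E_i$, and the term $\lambda^2\eta\|\Phi d\|^2$ in (9) is at most $\lambda E_i/(6A\eta)$. Combining these bounds,

$$E_{i+1}-F^\circ\le\left(1-\frac\lambda{6A}\right)(E_i-F^\circ)+\tfrac32\lambda\Delta.$$

So $E_i-F^\circ\le(1-\lambda/(6A))^iF(y_0)+9A\Delta$, and (11) gives (8). □

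**Theorem 2.** Put $\omega=2/(2+\gamma)<1$ and $\ell=\ln(N/K)$, so that $M=\lceil2K\ell/\omega\rceil$. For $0<\zeta\le1/2$, consider two properties of $\Phi$.

**(R1)** For every $B\subset S^c$ with $|B|\le K/\zeta$, and every orthonormal pair $z,z'$ supported on $S\cup B$, the Gram matrix $\Gamma$ of $\Phi z,\Phi z'$ satisfies
$$\operatorname{tr}\Gamma-2-\ln\det\Gamma\le\omega|B|/K+\zeta.$$

**(R2)** For every $v$, $\ \|\mathcal M_K(\Phi^Tv)\|\ge(1-\zeta)\sqrt\omega\,\|v\|$.

Write $r=|B|/K$. Since $\det\Gamma\le(\operatorname{tr}\Gamma/2)^2$, (R1) gives successively

$$\operatorname{tr}\Gamma\le2r+6,\qquad\operatorname{tr}\Gamma\le\omega r+\Lambda(r),\quad\text{where }\Lambda(r)=3+2\ln(r+3).\tag{12}$$

In particular, $L=10$ is valid. The left side of (R1) is the sum of $\psi(x)=x-1-\ln x\ge0$ over the eigenvalues of $\Gamma$. So (R1) also gives $\|\Phi z\|^2\ge e^{-3}$ when $r\le1$.

The theorem now follows from Theorem 1 and the next two lemmas, because $F(y_0)\le\eta(\sqrt{10}\|y_0-x^*\|+\|n\|)^2$ for $K$-sparse $y_0$. □

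**Lemma 3.** *For fixed $\omega,\zeta$ and large $N/K$, (R1) and (R2) hold with probability at least $1-e^{-cM}$, where $c=c(\omega,\zeta)>0$.*

*Proof.* For a fixed pair $z,z'$, the Bartlett decomposition shows that the left side of (R1) has the law of

$$\psi(\chi^2_M/M)+\psi(\chi^2_{M-1}/M)+\chi_1^2/M,$$

with independent terms. For fixed $0<\vartheta<1$, the gamma integral and Stirling's formula show that each term $Y$ satisfies $\mathbb Ee^{\vartheta MY/2}\to(1-\vartheta)^{-1/2}$ as $M\to\infty$. Take $\vartheta$ close to one. For $|B|=j\le K/\zeta$, the inequality in (R1) with $\zeta/2$ in place of $\zeta$ then fails with probability $O(e^{-j\ell-\zeta M/8})$.

There are at most $e^{j\ell+K}$ sets $B$ of size $j$. For each of them, a net of constant mesh in the orthonormal pairs has size $e^{O(K)}$. Since $K/M\to0$, the inequality holds on all these nets with probability $1-e^{-\Omega(M)}$.

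The first bound in (12), applied on a net, bounds $\|\Phi_{S\cup B}\|$ by a constant. Hence both sides of

$$\det\Gamma\ge\exp(\operatorname{tr}\Gamma-2-\omega|B|/K-\zeta/2)$$

are Lipschitz in the pair, with a constant depending only on $\zeta$. The right side is at least $e^{-3-1/\zeta}$. A small enough mesh therefore gives (R1).

For a fixed unit $v$, the number of entries of $\Phi^Tv$ with magnitude above $(1-\zeta/2)\sqrt{\omega/K}$ is binomial. Its mean is at least $Ke^{\zeta\ell/2}$ for large $\ell$. It is therefore below $K$ with probability at most $\exp(-Ke^{\zeta\ell/2}/8)$. An $e^{-2\ell}$-net of the unit sphere of $\mathbb R^M$ has size $e^{O(K\ell^2)}$, and $\|\Phi\|\le e^\ell$ except with probability $e^{-M/2}$. Since $\|\mathcal M_K(\cdot)\|$ is 1-Lipschitz, (R2) follows. □

**Lemma 4.** *For each $\omega\in(0,1)$ there is $\zeta>0$ such that, whenever $N\ge2K$, (R1) and (R2) imply ${\rm SS}(K,\zeta)$.*

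*Proof.* Otherwise there is a sequence of instances satisfying (R1) and (R2) with $\zeta\to0$, together with triples $(m,s,v)$ violating (6). Scale each instance so that $h=m-x^*$ has norm one. Then

$$\|\Phi h\|=o(1),\qquad\|\Phi^Tv-s\|=o(1).$$

We pass to subsequences freely.

*Step 1: the scale.* Take $\tau,p$ from (5), and put

$$\alpha=\tau\sqrt K,\qquad t=\frac1K\sum_{j\notin S}p_j=\frac1K\sum_{j\in S}(1-p_j),\qquad Q=\frac1K\sum_{j\notin S}p_j^2.$$

By (5), $\|s_S\|^2\le\alpha^2t$ and $\|h_{S^c}\|^2\ge\alpha^2Q$. By (R2), $\sqrt\omega\|v\|\le(1+o(1))\alpha+o(1)$. Hence $\langle s,h\rangle=\langle v,\Phi h\rangle+o(1)=o(\alpha+1)$. The part of this inner product outside $S$ equals $\alpha^2(t-Q)$, so

$$\alpha^2(t-Q)\le\|s_S\|\,\|h_S\|+o(\alpha+1).\tag{13}$$

It follows that $\alpha^2t\le3+o(\alpha+1)$. In particular, $\alpha\to\infty$ would force $\alpha t\to0$.

Order $\operatorname{supp}(m)\setminus S$ by decreasing magnitude. For an integer $r\ge1$, let $B_r$ consist of the first $rK$ indices, or all of them if there are fewer. Let $D_r$ be the rest. On $D_r$ we have $p_j<1$, and therefore $|h_j|=\tau p_j$.

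We use the standard fact that cutting a vector $z$ into sorted blocks of size $rK$ gives

$$\sum\|z_{\rm block}\|\le\|z\|+\|z\|_1/\sqrt{rK}.\tag{14}$$

Suppose that $\alpha t\to0$. We have $\|h_{D_1}\|_1\le\alpha t\sqrt K$ and $\|h_{D_1}\|_\infty\le K^{-1/2}$, so $\|h_{D_1}\|\to0$. By (12) and (14), $\|\Phi h_{D_1}\|\to0$. Then $\|\Phi h_{S\cup B_1}\|\to0$ while $\|h_{S\cup B_1}\|\to1$, which contradicts (R1).

Thus $\alpha$ and $t$ may be taken to have positive finite limits. Rescale so that $\alpha=1$, and let $H=\lim\|h\|\in(0,\infty)$. With $d_r=K^{-1}\sum_{D_r}p_j$, we now have

$$\|h_{D_r}\|_1=\sqrt K\,d_r,\qquad\|h_{D_r}\|^2=K^{-1}\sum_{D_r}p_j^2\le1/r.$$

*Step 2: the diffuse part aligns with $v$.* Write $v=\|v\|\hat v$ with $\hat v$ a unit vector, and let $P$ project onto $\hat v^\perp$. Fix $r$. Let $B\subset\operatorname{supp}(m)\setminus S$ be nonempty with $|B|\le rK$, and put $T=S\cup B$. On $B$ we have $|s_j|=\tau(1-p_j)$. Since $\sqrt\omega\|v\|\le1+o(1)$, uniformly in $B$,

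$$\|(\Phi^T\hat v)_T\|^2\ge\omega\|s_T\|^2-o(1)=\omega|B|/K+\Theta_B-o(1),$$

where

$$\Theta_B=\omega\|s_S\|^2-\frac\omega K\sum_{j\in B}(2p_j-p_j^2)\ge-2.$$

Given a unit $z$ supported on $T$, complete it to an orthonormal pair $z,z'$ on $T$ whose span contains $(\Phi^T\hat v)_T$. Then

$$\operatorname{tr}\Gamma\ge\omega|B|/K+\Theta_B+\|P\Phi z\|^2+\|P\Phi z'\|^2-o(1).\tag{15}$$

Comparison with (12) gives, eventually along the sequence,

$$\|P\Phi z\|^2\le\Lambda(r)+3.\tag{16}$$

For $j\ge1$, let $I_j=B_{2^j}\setminus B_{2^{j-1}}$. By a diagonal argument, assume that $K^{-1}\sum_{l\in I_j}p_l$ has a limit $\beta_j$ for every $j$. Then $\sum_j\beta_j\le1$.

Each $p_l$ on $I_{j+1}$ is at most the average of $p$ over $I_j$. Hence $\limsup\|h_{I_{j+1}}\|\le2\beta_j2^{-j/2}$. Apply (16) to the blocks $I_{i+1},\dots,I_J$. By (14) and (16), the remainder satisfies $\|P\Phi h_{D_{2^J}}\|=O(\sqrt J\,2^{-J/2})$. Letting $J\to\infty$ after the limit along the sequence, we get

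$$\limsup\,2^{i/2}\|P\Phi h_{D_{2^i}}\|\le C\epsilon_i,\qquad\epsilon_i:=\sum_{j\ge i}\sqrt j\,2^{(i-j)/2}\beta_j.\tag{17}$$

Since $j/i\le1+j-i$, the series $\sum_i\epsilon_i/\sqrt i$ converges. Therefore $\liminf_i\epsilon_i=0$.

*Step 3: the determinant.* Fix a large $i$. Take $r=2^i$, $B=B_r$ and $z=h_T/\|h_T\|$, with $z'$ as in Step 2. Put $\chi=\|P\Phi z'\|$.

We have $\Phi h_T=-\Phi h_{D_r}+o(1)$ and $\|\Phi z'\|^2\le2r+6$. So (17) bounds the area spanned by $\Phi z$ and $\Phi z'$:

$$\sqrt{\det\Gamma}\le|\langle\Phi z,\hat v\rangle|\,\chi+\|P\Phi z\|\,\|\Phi z'\|\le\|\Phi z\|\,\chi+C'\epsilon_i+o(1),$$

where $C'$ does not depend on $i$. On the other hand, (R1) and (15) give

$$\sqrt{\det\Gamma}\ge\exp\left(\tfrac12(\Theta_B+\chi^2-2)-o(1)\right).$$

Since $\chi e^{(1-\chi^2)/2}\le1$, we conclude that

$$e^{(\Theta_B-1)/2}\le\|\Phi z\|+2C'\epsilon_i+o(1).\tag{18}$$

For any fixed integer $r'$, (12) and (14) also give

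$$\|\Phi h_{D_r}\|\le\sqrt{\omega r'+\Lambda(r')}\left(r^{-1/2}+d_r/\sqrt{r'}\right).$$

In (18), first take the limit along the sequence. Then let $i\to\infty$ with $\epsilon_i\to0$, and finally let $r'\to\infty$. Keep the names $t,Q$ for their limits, and put

$$d=\lim_i\lim d_{2^i},\qquad b=t-d,\qquad\sigma=\omega\lim\|s_S\|^2\le\omega.$$

We obtain $Q\le b$ and

$$\exp\left(\sigma-1-\omega(2b-Q)\right)\le\omega d^2/H^2.\tag{19}$$

*Step 4: the contradiction.* By (19), $d>0$, and so $t-Q>0$. Then (13) gives $\sigma>0$ and $H^2\ge\omega(t-Q)^2/\sigma+Q$.

Put $b'=b/t$ and $Q'=Q/t$, so that $0\le Q'\le b'<1$. Taking logarithms in (19) and using $\omega t\le1$,

$$0\ge\sigma-1-2b'+Q'+\ln\left(\frac{(1-Q')^2}\sigma+Q'\right)-2\ln(1-b').\tag{20}$$

By concavity, the first logarithm is at least $(1-Q')\ln\frac{1-Q'}\sigma$, which is at least $1-Q'-\sigma$. So the right side of (20) is at least $-2b'-2\ln(1-b')$. This is positive unless $b'=0$.

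If $b'=0$, then $Q'=0$, and (20) reads $0\ge\sigma-1-\ln\sigma$. This is false, because $\sigma\le\omega<1$. □

**Theorem 3.** We use two standard facts about an $M\times N$ standard Gaussian matrix $G$ with $M\le N$ [19, 20].

- If $\mathcal C$ is a subset of the unit sphere with width $w=\mathbb E\sup_{h\in\mathcal C}\langle g,h\rangle$, where $g\sim\mathcal N(0,I_N)$, then $\inf_{\mathcal C}\|Gh\|\ge\sqrt{M-1}-w-t$ with probability at least $1-e^{-t^2/2}$.
- The singular values of $G$ lie within $\sqrt M+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

We bound widths by duality, following [21, 22].

Let $\delta_0=\delta_{\rm DT}(\varepsilon)<1$, and let $a>0$ attain (2). Define

$$R=\max\{4,24/a\},\quad b=8(R+1)/\varepsilon,\quad\pi_0=\Pr(g_1\ge2b+1),\quad\theta=(\pi_0\varepsilon/8)^2,$$

$$\sqrt{\delta_*}=\sqrt{\delta_0}-\min\{a^2\theta/8,\ a\pi_0\varepsilon/4\}.$$

With probability $1-e^{-\Omega(N)}$, we have $\|\Phi\|^2\le9/\delta$ and $\|\Phi^Tv\|\ge\nu\|v\|$ for all $v$, where $\nu=(\delta^{-1/2}-1)/2$. We work on this event. Take $c\le1$ so small that $c(2/\nu+1)\le\theta/R$.

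Suppose that $(m,s,v)$ violates (6). Scale $x^*,m,s,v,\tau$ together so that $h=m-x^*$ has $\|h\|^2=N$. We show that $h/\sqrt N$ lies in one of at most $N+1$ deterministic sets, each of width at most $\sqrt{\delta_*N}$.

For $j\in S$, let $\sigma_j$ be the sign of $x_j^*$, with $\sigma_j=1$ at zeros. Put $e_j=|m_j|-|x_j^*|$. Then $|e_j|\le|h_j|$ for all $j$, $e_j\ge\sigma_jh_j$ on $S$, and $e_j=|h_j|$ off $S$.

By (5), $s_jh_j\ge\tau(1-p_j)e_j$. Also $\|v\|\le(\tau+c)\sqrt N/\nu$, so $\langle s,h\rangle\le cN((\tau+c)/\nu+1)$. Hence

$$\sum_j(1-p_j)e_j\le\theta N/R\qquad\text{if }\tau\ge1.\tag{21}$$

If $\tau<1$, the same sum is at most $\sum_j(1-p_j)|m_j|\le\tau k\le\theta N$.

*Case 1: $\tau\ge R/\theta$.* Put $q_j=\min\{|x_j^*|/\tau,1\}$. By (5), $|p_j-q_j|\le|h_j|/\tau$. Therefore

$$\sum_jq_j\ge k-\theta N/R,\qquad\sum_j(1-q_j)e_j\le2\theta N/R.$$

As $\tau$ varies, $q$ traces a continuous, coordinatewise monotone curve that depends only on the direction of $x^*$. Move along it by at most one in $\ell_1$-norm, so that $\sum_jq_j$ becomes an integer. This leaves at most $N$ deterministic choices of $q$. For large $N$, we then have $\sum_jq_j\ge\theta N/2$ and

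$$\sum_{j\in S}(1-q_j)\sigma_jh_j+\|h_{S^c}\|_1\le3\theta N/R.\tag{22}$$

Set $\xi_j=g_j-a(1-q_j)\sigma_j$ on $S$, and $\xi_j=(|g_j|-a)_+$ off $S$. Every $h$ of norm $\sqrt N$ satisfying (22) obeys

$$\langle g,h\rangle\le\sqrt N\|\xi\|+3a\theta N/R.$$

Moreover, $\mathbb E\|\xi\|^2\le N(\delta_0-a^2\theta/2)$. So the corresponding width is at most $\sqrt N(\sqrt{\delta_0}-a^2\theta/8)$.

*Case 2: $\tau<R/\theta$.* Since $\|p\|^2\le k$, we have $\sum_je_j\le2\sqrt\theta N$.

An index with $|x_j^*|>2b$ has $p_j=1$, or $\tau p_j>b$, or $|h_j|>b$. There are at most $(\theta+R/b+b^{-2})N\le\varepsilon N/4$ such indices. Let $J\subset S$ be a fixed set of $\lceil\varepsilon N/2\rceil$ indices with the smallest $|x_j^*|$. For large $N$, it follows that $e_j\ge-2b$ on $J$. Thus

$$\sum_{j\in S\setminus J}\sigma_jh_j+\sum_{j\in J}\max\{\sigma_jh_j,-2b\}+\|h_{S^c}\|_1\le2\sqrt\theta N.\tag{23}$$

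Let $J'=\{j\in J:\sigma_jg_j\le-2b-1\}$. Set $\xi_j=g_j$ on $J'$, $\xi_j=g_j-a\sigma_j$ on $S\setminus J'$, and $\xi_j=(|g_j|-a)_+$ off $S$. Every $h$ of norm $\sqrt N$ satisfying (23) obeys

$$\langle g,h\rangle\le\sqrt N\|\xi\|+2ab|J'|+2a\sqrt\theta N.$$

Here $\mathbb E\|\xi\|^2\le N\delta_0-2a(2b+1)\mathbb E|J'|$. So the expectation of the right side is at most $N\sqrt{\delta_0}-a\mathbb E|J'|+2a\sqrt\theta N$. Since $\mathbb E|J'|\ge\pi_0\varepsilon N/2$, the width is at most $\sqrt N(\sqrt{\delta_0}-a\pi_0\varepsilon/4)$.

Now apply the first Gaussian fact and a union bound. With probability $1-e^{-\Omega(N)}$, every $h$ in these sets satisfies

$$\|\Phi h\|\ge\tfrac12\left(1-\sqrt{\delta_*/\delta}\right)\|h\|.$$

For small $c$, this excludes any violation of (6).

The error bound follows from Theorem 1 with $L=9/\delta$ and $\lambda=(24AL^2\eta^3)^{-1}$, together with Lemma 1(3) and $F(0)=\eta\|u\|^2$. □

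**Theorem 4.** Put $\kappa^2=2/(3K)$, $\omega'=(K-1)\kappa^2$ and $q=0.62$. Take $x^*=(a,b,\dots,b,0,\dots,0)$ with $a,b>0$, $a^2=1-q$ and $(K-1)b^2=q$. Since $K\ge15$, we have $b<\kappa<a$. All limits below are in probability.

Given the true columns, the other correlations $\langle\phi_j,u\rangle$ are independent Gaussians, and their $2K$ largest magnitudes tend to $\kappa$. This selection is independent of the components of the columns orthogonal to $u$. Up to sign, the selected columns are therefore $\kappa u+\xi_j+o(1)$, where the $\xi_j$ and the true columns are asymptotically orthonormal.

The sum of these $2K$ columns shows that $L\ge7/3-o(1)$. So $\mu=1/L$ lies in $[0.01,0.43]$. The support $T$ of $x_1$ consists of index 1 and the best $K-1$ false indices.

For $l\notin S\cup T$, deleting column $l$ does not change $T$. A leave-one-out union bound thus shows that every such column has a projection of norm at most $\kappa+o(1)$ on the span of $\Phi_{S\cup T}$.

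Consider gradient descent on $T$ with the limiting Gram matrix. Its iterates have the form $(x,z,\dots,z)$. In the coordinates $(x,\sqrt{K-1}\,z)$, the Gram matrix is

$$\begin{pmatrix}1&a\sqrt{\omega'}\\a\sqrt{\omega'}&1+\omega'\end{pmatrix},$$

with eigenvalues in $(0.4,2.2)$. The increments of each coordinate are combinations of two positive geometric sequences, so they change sign at most once. The first increments are $\mu a$ and $\mu\kappa$. The limits are

$$x=\frac a{1+\omega'q}>\kappa,\qquad z=\frac{\kappa q}{1+\omega'q}>0.438\,\kappa.$$

Hence every entry on $T$ is at least $\mu\kappa$ at all times $i\ge1$.

The residuals satisfy $\|r_i\|\le\|r_1\|\le1-c_0$ for a constant $c_0>0$. Since $(K-1)z^2\le\|r_i\|^2$, we also have $0\le(K-1)\kappa z\le1$. At the next thresholding, a missing true index has magnitude

$$\mu b\,|1-(K-1)\kappa z|\le\mu b,$$

and any other index outside $T$ has magnitude at most $\mu\kappa(1-c_0)+o(1)$. Both are below $\mu\kappa$ by a fixed margin.

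The recursion on $T$ is a uniform contraction, so the $o(1)$ errors in its data remain $o(1)$ for all time. By induction, the support never changes. □
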